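# One Client Suffices: The Exact Breakdown of FLTrust via Silencing Honest Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLTrust weights each client's update by its ReLU-clipped cosine with an update that the server computes on a small root dataset. It is meant to withstand any number of malicious clients. We ask how many it actually withstands, as a function of the root size. For linear regression with full-batch updates, accurate honest clients and a small learning rate, the answer is *none, or all but one*. For Gaussian features the switch occurs at a sharp root size $N^*$, which we determine from the spectrum of the feature covariance. In dimension $d$ with condition number $\kappa$, it exceeds both $d$ and $d\sqrt\kappa/4$, and it can equal $(\kappa+1)d/2$. Below $N^*$, one client drives the model to infinity against any number of honest clients. Above $N^*$, we determine the worst-case damage exactly, and one client attains it. The attack steers the model into the region where every honest update is clipped, a mechanism that we establish for general smooth nonconvex losses.

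## I. Introduction

In federated learning, a server trains a global model by aggregating updates from clients, some of which may be malicious. Plain averaging lets one such client dictate the result [2]. FLTrust, proposed by Cao, Fang, Liu and Gong [1], gives the server a clean *root dataset* and trusts clients according to their agreement with it. In the experiments of [1], 100 root examples withstand large malicious coalitions.

However, the security theorem of [1] does not say how large the root must be. At the learning rate $\mu/(2L^2)$ used in its proof, its contraction factor is at least $\sqrt{1-\mu^2/(4L^2)}+\mu/L>1$, where $\mu$ and $L$ are the strong convexity and smoothness constants. Its bound therefore grows with the number of iterations.

**Our work:** We study the set of models at which *every honest client has trust score zero*, which we call the *silent region*. FLTrust divides by the sum of the scores, so in this region a client with any positive score receives all the weight. We ask whether one client can get the model there, and how far it can then go.

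**One client controls the silent region:** Under a nondegeneracy condition, honest training itself brings the model to the edge of the region, and one client can push it inside. That client can then move it anywhere in the same connected component, even uphill on the root loss. Conversely, no coalition can keep a bounded run away from the region for long.

**The root size decides robustness:** For linear regression, let $\Sigma$ and $\hat\Sigma$ be the population and root covariance matrices. The silent region is bounded if $\Sigma\hat\Sigma+\hat\Sigma\Sigma$ is positive definite, and unbounded if this matrix has a negative eigenvalue. We find the sharp sample size separating the two cases.

We make three contributions:

- We characterize the power of malicious clients for general smooth losses (Theorem 1).
- For regression, we prove an all-or-nothing law with the exact worst-case damage (Theorem 2) and a sharp threshold (Theorem 3).
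- We show that FLTrust's normalization leaks a secret least-squares root gradient exactly (Proposition 1).

## II. Background and Related Work

### A. Background on FLTrust

There are $n$ clients, and the honest ones form a nonempty set $\mathcal H$. The server has a root loss $F_0$, and honest client $i$ has a loss $F_i$. All losses are $C^2$ on $\mathbb R^d$. As in the analysis of [1], each update is one full-batch step: $g_0=-\nabla F_0(w^t)$, and $g_i=-\nabla F_i(w^t)$ for $i\in\mathcal H$. With learning rate $\alpha$, FLTrust sets

$$
TS_i=\mathrm{ReLU}\Big(\frac{\langle g_i,g_0\rangle}{\|g_i\|\|g_0\|}\Big),\qquad
p=\frac{\sum_i TS_i\,g_i/\|g_i\|}{\sum_i TS_i},\qquad
w^{t+1}=w^t+\alpha\|g_0\|p .
$$

A score involving a zero vector is zero, and $p=0$ if all scores vanish.

### B. Poisoning Attacks to FLTrust

Kasyap and Tripathy [3] and Wang et al. [4] craft harmful updates that pass similarity tests, the latter also with one client. Xie et al. [5] attack FLTrust with updates that are consistent across rounds. Che et al. [6] observe that directional defenses lose their power near convergence, and they consider attackers that lie dormant until then. Our first phase shares that idea. These works assess the damage to the trained model experimentally. We prove divergence against arbitrarily many honest clients and identify when it is possible.

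### C. Guarantees with Trusted Data

Later guarantees concern other aggregation rules [7]–[10]. The closest is Grad-BANT [9], which assumes

$$\|\nabla F_0-\nabla F\|^2\le\eta_0+\eta_1\|\nabla F\|^2,\qquad \eta_1<1,$$

where $F$ is the target loss. For least squares this implies $\Sigma\hat\Sigma+\hat\Sigma\Sigma\succ0$, but not conversely (take $\hat\Sigma=3\Sigma$). We show that the weaker condition is the exact one for FLTrust, apart from the boundary case. Our Lemma 1 uses the root loss as a potential, as [8] and [9] do.

Strang [11] bounded the eigenvalues of $AB+BA$ by those of $A$ and $B$. For ill-conditioned $\Sigma$, such bounds cannot certify positivity even when $\hat\Sigma=\Sigma$. Random anticommutators have been studied by linearization and self-consistent equations [12], which inspire our lower bound. Our upper bound applies Gordon's inequality [13] to two columns at once. We are not aware of an earlier formula for the threshold.

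## III. Problem Setup

**Attack model:** The attacker controls $m=n-|\mathcal H|\ge1$ clients and knows all the losses. This is the full-knowledge model of [1]. A malicious client can *idle* by sending $-g_0$, so a larger coalition can carry out any one-client attack. Section V removes the knowledge of $F_0$.

**Attack goals:** The attacker wants to make the model diverge, or to maximize a continuous objective $\phi$ such as the test loss. The *worst-case damage* is

$$V_\alpha(\phi)=\sup_{\text{attacks}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\phi(w^t).$$

**Defender's knowledge and capability:** The server runs FLTrust unchanged on a clean root dataset of size $N$. The phrase "for small $\alpha$" means for all $\alpha\in(0,\alpha_0]$, where $\alpha_0>0$ may depend on the instance, including $n$.

## IV. Our Silencing Attack

### A. Overview

Let $Q_i=\langle\nabla F_0,\nabla F_i\rangle$. The closed and open silent regions are

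$$\mathcal D=\{w:Q_i(w)\le0\ \ \forall i\in\mathcal H\},\qquad U=\{w:Q_i(w)<0\ \ \forall i\in\mathcal H\}.$$

The attack has three phases.

- **Wait.** Idle until every honest score is small. This must happen, because large scores force the root loss down.
- **Enter.** Send a direction that decreases $F_0$ and the nearly vanishing $Q_i$. The honest scores are too small to resist.
- **Steer.** Inside $U$, any direction at an acute angle to $g_0$ becomes the global direction. To go uphill, step almost tangentially to the level set of $F_0$ and then almost straight back. Curvature makes both steps acceptable, while their sum points uphill.

### B. Formal Security Analysis

Call $z\in\mathcal D$ *regular* if some $u$ satisfies $\langle u,\nabla F_0(z)\rangle<0$ and $\langle u,\nabla Q_i(z)\rangle<0$ for every $i\in\mathcal H$ with $Q_i(z)=0$. This condition, of Mangasarian–Fromovitz type, holds whenever these gradients are linearly independent.

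**Assumption 1.** For small $\alpha$, the run from $w^0$ with only honest clients stays in a fixed compact set $K$. On $K$ we have $\nabla F_0\ne0$, and every point of $K\cap\mathcal D$ is regular.

**Assumption 2.** At every point of $U$, the Hessian $\nabla^2F_0$ has at least two positive eigenvalues.

**Theorem 1.**

*(a) Under Assumption 1, there is a compact $K'\subset U$ such that, for small $\alpha$, one malicious client can bring the model into $K'$.*

*(b) Under Assumption 2, let $U'$ be a component of $U$, let $K''\subset U'$ be compact, let $z\in\overline{U'}$, and let $r>0$. For small $\alpha$, one malicious client can move the model from any point of $K''$ to within $r$ of $z$ and keep it there forever.*

*(c) Let $K_1$ be compact and let $O\supset\mathcal D$ be open. Under any attack whose iterates stay in $K_1$, the long-run fraction of iterates outside $O$ is at most $C\alpha\sqrt n$. The constant $C$ depends only on $K_1$, $O$ and the losses.*

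*Proof.* See Appendix A.

Theorem 1 needs neither convexity nor similarity among the clients. It already rules out a small root for least squares with arbitrary non-IID data.

**Corollary 1.** *Suppose all losses are least-squares losses, $d>N+|\mathcal H|$, and Assumptions 1 and 2 hold. For every $R$ and small $\alpha$, one client can keep $\|w^t\|>R$ from some iteration on.*

*Proof.* Given $w\in U$, choose $v\ne0$ orthogonal to the $N$ root feature vectors and to each $\nabla^2F_i\,\nabla F_0(w)$. Then $\nabla F_0$ and all $Q_i$ are constant on the line $w+\mathbb Rv$. So every component of $U$ is unbounded. Apply Theorem 1(b) to the finitely many components that meet $K'$. ∎

In the following model, we prove Assumptions 1 and 2 instead of imposing them.

**Assumption 3.** We have $d,N\ge2$, and $\Sigma\succ0$ has condition number $\kappa>1$. The root examples are i.i.d., with features $x\sim\mathcal N(0,\Sigma)$ and labels $\langle x,w^*\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The root loss $F_0$ is half the mean squared error, with Hessian $\hat\Sigma$ and expectation $F$. The initial model $w^0$ is arbitrary but fixed.

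Call an honest loss *$\varepsilon$-accurate* if it is quadratic with $\|\nabla^2F_i-\Sigma\|\le\varepsilon$ and $\|\nabla F_i(w^*)\|\le\varepsilon$. This covers the ideal case $F_i=F$. With probability tending to one, it also covers clients with sufficiently large i.i.d. datasets.

**Theorem 2.** *Suppose Assumption 3 holds, and let $J=\Sigma\hat\Sigma+\hat\Sigma\Sigma$. For almost every root dataset there is $\varepsilon>0$ such that the following holds for every $n$, every $1\le m\le n-1$ and all $\varepsilon$-accurate honest losses.*

*(a) If $\lambda_{\min}(J)<0$, then for small $\alpha$ one malicious client can make $\|w^t-w^*\|$ grow exponentially in $t$.*

*(b) If $\lambda_{\min}(J)>0$, then for small $\alpha$ the iterates stay in a fixed compact set under every attack. The set $\mathcal D$ is compact and convex, and for every continuous $\phi$,*

$$\lim_{\alpha\to0}V_\alpha(\phi)=\max_{w\in\mathcal D}\phi(w).$$

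*Proof.* See Appendix B.

The limit in (b) does not depend on $m$. Moreover, $\mathcal D$ contains the minimizer of $F_0$. So even in the bounded case, one client can make FLTrust at least as bad as training on the root alone.

### C. The Critical Size of the Root Dataset

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma$. For $0<a<\lambda_{\min}$ and $b>\lambda_{\max}$, define

$$S_+=\sum_j\frac{\lambda_j-a}{b-\lambda_j},\qquad S_-=\sum_j\frac{b-\lambda_j}{\lambda_j-a},$$

$$\Phi_\Sigma(a,b)=\frac d2+\frac{a+b}4\max\Big\{\frac{S_+}a,\frac{S_-}b\Big\},\qquad N^*(\Sigma)=\inf_{a,b}\Phi_\Sigma(a,b).$$

**Theorem 3.** *Fix $\kappa>1$ and $\delta\in(0,1)$. Under Assumption 3, let $d\to\infty$ along any sequence of matrices $\Sigma$ with condition number $\kappa$. With probability tending to one,*

$$\lambda_{\min}(J)>0\ \text{ if }N\ge(1+\delta)N^*(\Sigma),\qquad \lambda_{\min}(J)<0\ \text{ if }N\le(1-\delta)N^*(\Sigma).$$

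*Moreover,*

$$\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\,d\le N^*(\Sigma)\le(\kappa+1)d. \tag{1}$$

*If half the eigenvalues equal $\lambda_{\min}$ and half equal $\lambda_{\max}$, then $N^*(\Sigma)=(\kappa+1)d/2$.*

*Proof.* See Appendix C.

For instance, take $d=500$ and $\kappa=100$. Then $N^*$ exceeds 1,500 for every spectrum, and it equals 25,250 for the two-level spectrum. Between $d$ and $N^*$ the root loss is strongly convex, so the server alone would converge. Yet one malicious client makes FLTrust diverge.

## V. Attacks against a Secret Root Dataset

A natural response is to hide the root. However, the coefficients of the unit client directions in a nonzero global update sum to $\|g_0\|$, and these numbers determine the root gradient everywhere.

**Proposition 1.** *Let $F_0$ be a least-squares loss with $Q_i(w^0)\neq0$ for all $i\in\mathcal H$. Suppose there are fewer than $d$ distinct honest losses, with linearly independent gradients at $w^0$. Consider one client that knows $\alpha$ and sees only the global models and the honest updates. Almost surely over its own randomness, for small $\alpha$, it can recover the function $\nabla F_0$ exactly in $32d^2$ iterations.*

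*Proof.* See Appendix D.

The model moves only $O(\alpha d^2)$ during the recovery, and the proof of Theorem 2 works from any point near $w^0$. Under these conditions, the attacks therefore need no prior knowledge of the root.

## VI. Discussion and Limitations

**A partial repair:** Let $\nabla F_0$ be $L$-Lipschitz, and suppose the server discards scores below $\alpha L/2$, in the spirit of the descent tests in [9] and [10]. The proof of Lemma 1 then shows that $F_0$ never increases. In the regression model, $N\ge d$ thus suffices for boundedness. This argument gives nothing for $N<d$.

**Scope:** Our results concern full-batch updates, whereas the experiments of [1] use mini-batches. Noisy honest updates can have positive scores inside $U$, so that setting needs a separate analysis. We do not quantify $\alpha_0$ or $\varepsilon$, and we report no experiments.

**Cost of the attack:** The divergence is slow, taking $O(\alpha^{-2})$ iterations per doubling. For general losses, Theorem 1(b) does not give an efficient way to find a path in $U$. Proposition 1 assumes exact arithmetic.

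## VII. Conclusion and Future Work

At small learning rates, the damage that FLTrust permits is set by the region where it ignores all honest clients, regardless of the number of attackers. For Gaussian regression, this region becomes bounded at the root size $N^*(\Sigma)>d$. Two open directions are 1) the threshold with mini-batches and 2) the extent of the silent region for neural networks.

## References

[1] X. Cao, M. Fang, J. Liu, N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.

[3] H. Kasyap, S. Tripathy. Hidden vulnerabilities in cosine similarity based poisoning defense. CISS, 2022.

[4] Z. Wang, Q. Hu, X. Zou. Can we trust the similarity measurement in federated learning? arXiv:2311.03369.

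[5] Y. Xie, M. Fang, N. Z. Gong. Model poisoning attacks to federated learning via multi-round consistency. arXiv:2404.15611.

[6] G. Che, Q. Wang, J. Xu, F. Zhou. Secure-CHG: A comprehensive framework for robust and fair federated learning via hybrid defense and contribution-aware trust. arXiv:2606.31066.

[7] W. Liu et al. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.

[8] G. Molodtsov et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614.

[9] A. Shestakov, V. Aletov, A. Beznosikov. On Johnson–Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989.

[10] C. Xie, S. Koyejo, I. Gupta. Zeno++: Robust fully asynchronous SGD. ICML, 2020.

[11] W. G. Strang. Eigenvalues of Jordan products. Amer. Math. Monthly 69, 1962.

[12] G. W. Anderson. A local limit law for the empirical spectral distribution of the anticommutator of independent Wigner matrices. Ann. Inst. H. Poincaré Probab. Statist. 51, 2015.

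[13] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math. 50, 1985.

[14] J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix

Balls $B(z,r)$ are closed. The letters $c$ and $C$ denote positive constants that do not depend on $\alpha$.

### A. Proof of Theorem 1

We first prove one lemma for each phase. Write $\tau(w)=\max_{i\in\mathcal H}TS_i$ and $h=\alpha\|\nabla F_0(w)\|$.

**Lemma 1.** *If $\|\nabla^2F_0\|\le L$ on the segment from $w$ to the next iterate $w'$, then under any attack*

$$F_0(w')\le F_0(w)-\alpha\|\nabla F_0(w)\|^2\Big(\frac{\tau(w)}{\sqrt n}-\frac{\alpha L}2\Big).$$

*Proof.* This is trivial if all scores vanish. Otherwise $\|p\|\le1$, and Cauchy–Schwarz gives

$$\Big\langle p,\frac{g_0}{\|g_0\|}\Big\rangle=\frac{\sum TS_i^2}{\sum TS_i}\ge\frac{(\sum TS_i^2)^{1/2}}{\sqrt n}\ge\frac{\tau(w)}{\sqrt n}.$$

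Now apply Taylor's theorem. ∎

**Lemma 2.** *Let $K$ be as in Assumption 1 and let $r>0$. There are $\eta>0$ and a compact $K'\subset U$ within distance $r$ of $K$ with the following property. For small $\alpha$, one client can move the model into $K'$ from any $w\in K$ with $\tau(w)\le\eta$.*

*Proof.* Fix $z\in K\cap\mathcal D$, and let the unit vector $u$ witness its regularity. Call $i$ *active* if $Q_i(z)=0$. Choose $0<\rho\le r/2$ and $c>0$ such that on $B(z,2\rho)$:

- $\|\nabla F_0\|\ge c$, and the score of $u$ is at least $c$;
- $\langle u,\nabla Q_i\rangle\le-2c$ for active $i$;
- $Q_i\le-c$ for inactive $i$.

Start in $B(z,\delta)$ with $\tau\le\eta$, where $\delta\le\rho/2$. Send $u$ until the model leaves $B(z,\rho)$. For small $\alpha$, it stays in $B(z,2\rho)$ throughout.

While $\tau\le\eta$, we have $\|p-u\|\le2n\eta/c$. For small $\eta$, each step therefore advances at least $h/2$ along $u$ and decreases every active $Q_i$ by at least $ch$.

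The condition $TS_i\le\eta$ is equivalent to $Q_i-\eta\|\nabla F_0\|\|\nabla F_i\|\le0$. The second term changes by at most $C\eta h\le ch$ per step, so the condition persists.

The model thus leaves $B(z,\rho)$ after steps with $\sum h\ge\rho/2$. At that time every active $Q_i$ is at most $C\delta-c\rho/2$, which is at most $-c\rho/4$ for small $\delta$. So the model lies in a compact subset of $U\cap B(z,2\rho)$ that does not depend on $\alpha$.

Cover $K\cap\mathcal D$ by the interiors of finitely many such balls $B(z,\delta)$. On $K$, the bound $\tau\le\eta$ implies $\max_iQ_i\le C\eta$. By compactness, for small $\eta$ every such point lies in the cover. ∎

**Lemma 3.** *Let $B(z,2R)\subset U$. Suppose that on this ball $\|\nabla^2F_0\|\le L$, and $u^\top\nabla^2F_0u\ge\mu>0$ for all unit $u$ in a fixed two-dimensional subspace $\Pi$. Put $\theta=\mu/(24L)$, and suppose that $\alpha L\le1/4$ and $h\le\theta R/2$ on the ball.*

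*Then one client can move the model from any point of $B(z,R)$ into $B(z,R/2)$ without leaving $B(z,2R)$. This takes at most $C(\mu,L)R/(\alpha^2\min_{B(z,2R)}\|\nabla F_0\|)$ iterations.*

*Proof.* Let $R/2<\|z-w\|\le R$. Put $\xi=(z-w)/\|z-w\|$, $y=\nabla F_0(w)$ and $\nu=y/\|y\|$. In $U$, a unit vector $u$ is *accepted* if $\langle u,\nabla F_0\rangle<0$, and sending it moves the model by exactly $hu$. We find a displacement $\Delta$, using one or two iterations, with

$$\langle\Delta,\xi\rangle\ge\theta\|\Delta\|,\qquad \alpha\mu h/4\le\|\Delta\|\le h. \tag{2}$$

If an accepted $u$ has $\langle u,\xi\rangle\ge\theta$, send it. Otherwise $\langle\xi,\nu\rangle>0$ and the part of $\xi$ orthogonal to $\nu$ has norm at most $\theta$. Hence $\|\xi-\nu\|\le2\theta$.

In this second case, choose a unit $u\in\Pi$ orthogonal to $\nu$, and suppose for the moment that it is accepted. The gradient $y'$ at $w+hu$ satisfies

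$$\|y'-y\|\le\alpha L\|y\|,\qquad \langle u,y'\rangle\ge\alpha\mu\|y\|.$$

Next send $u'=-u\cos\varphi+\nu\sin\varphi$, where $\varphi=\arctan(\alpha\mu/2)$. It is accepted because

$$\langle u',y'\rangle\le\alpha\mu\|y\|\cos\varphi\,\big(-1+\tfrac58\big)<0.$$

With $h'=\alpha\|y'\|\in[3h/4,5h/4]$, the displacement $\Delta=hu+h'u'$ satisfies

$$\langle\Delta,\nu\rangle=h'\sin\varphi>\frac{\alpha\mu h}4,\qquad \|\Delta\|\le|h-h'|+h'\varphi<2\alpha Lh.$$

The last three inequalities are strict. They therefore survive a sufficiently small tilt of the first message toward $-\nu$, which makes it accepted. Then $\langle\Delta,\xi\rangle\ge(\frac\mu{8L}-2\theta)\|\Delta\|=\theta\|\Delta\|$, proving (2).

By (2), the squared distance to $z$ falls by at least $\theta R\|\Delta\|-\|\Delta\|^2\ge\theta R\alpha\mu h/8$. Repeating proves the lemma. ∎

**Proof of Theorem 1:** (a) Idle until $\tau\le\eta$, with $\eta$ from Lemma 2. Until then the model stays in $K$, and for small $\alpha$ Lemma 1 lowers $F_0$ by a fixed amount per step. So the wait is finite, and Lemma 2 applies.

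(b) We may assume $z\in U'$, after moving $z$ slightly and shrinking $r$. Choose a compact path-connected subset of $U'$ containing $K''$ and $z$. By Assumption 2 and compactness, there are $\mu$, $L$ and $R\le r$ such that, for small $\alpha$, Lemma 3 applies around each of its points. Apply it along a path to $z$, with consecutive centers at most $R/2$ apart. Then idle. All scores vanish, and the model never moves again.

(c) On the compact set $K_1\setminus O$, the function $\max_iQ_i$ is bounded away from zero and the gradients are bounded. Hence $\|\nabla F_0\|^2\tau\ge c$ there. If $k$ of the first $T$ iterates lie outside $O$, summing Lemma 1 gives $\alpha ck/\sqrt n\le C+C\alpha^2T$. Divide by $T$. ∎

### B. Proof of Theorem 2

Let $Q=\langle\nabla F_0,\nabla F\rangle$, a quadratic with Hessian $J$. Let $x(s)=e^{-s\Sigma}(w^0-w^*)$. The curve $\gamma=\{w^*+x(s):0\le s\le\infty\}$ is compact and does not depend on the root. Write $\gamma_r$ for its closed $r$-neighborhood.

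We use Bulinskaya's lemma [14]: a real process with $C^1$ paths, whose one-dimensional marginals have locally uniformly bounded densities, almost surely has no zero at which its derivative vanishes.

**Lemma 4.** *Almost surely there are $r,c>0$ such that every $w\in\gamma_{2r}$ has $\nabla F_0(w)\ne0$ and satisfies one of the following:*

*(i) $|Q(w)|\ge c$;*

*(ii) some unit $u$ has $\langle u,\nabla F_0\rangle\le-c$ and $\langle u,\nabla Q\rangle\le-c$ throughout $B(w,r)$.*

*Proof.* By compactness, it suffices to show two things: $\nabla F_0\ne0$ on $\gamma$, and at every zero of $Q$ on $\gamma$ some direction has negative inner product with both $\nabla F_0$ and $\nabla Q$.

Let $X$ be the root feature matrix and $e$ the noise vector, so that $\nabla F_0(w^*+x)=X^\top(Xx-e)/N$. Condition on $X$. The vector $X^\top e$ has a density on a subspace of dimension at least two. It almost surely avoids the curve $X^\top Xx(s)$, so $\nabla F_0\neq0$ on $\gamma$.

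At $w^*$ we have $\nabla Q=\Sigma\nabla F_0$, so the direction $-\nabla F_0$ works. It remains to treat finite $s$ when $w^0\ne w^*$.

Almost surely $X\Sigma x(s)\ne0$ for all $s$. Indeed, its first coordinate is a nonzero analytic function with countably many zeros, and its independent second coordinate vanishes at none of them. Given $X$, the process

$$q(s)=Q(w^*+x(s))=\langle Xx(s)-e,\,X\Sigma x(s)\rangle/N$$

is therefore smooth and Gaussian with positive variance. By Bulinskaya's lemma, at each of its zeros we have $\langle\nabla Q,\nabla F\rangle=-q'(s)\ne0$, while $\langle\nabla F_0,\nabla F\rangle=0$. So $\nabla Q$ and $\nabla F_0$ are linearly independent there, and the required direction exists. ∎

For $\varepsilon$-accurate losses we have

$$|Q_i-Q|\le C\varepsilon(1+\|w\|^2),\qquad \|\nabla Q_i-\nabla Q\|\le C\varepsilon(1+\|w\|). \tag{3}$$

All smallness conditions on $\varepsilon$ below depend only on the root, $\Sigma$, $w^*$ and $w^0$.

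**Lemma 5.** *For small $\varepsilon$, Assumption 1 holds with $K=\gamma_r$, from any starting point in $\gamma_r$.*

*Proof.* Let $z\in\gamma_r\cap\mathcal D$. If no $Q_i$ vanishes at $z$, then $-\nabla F_0(z)$ witnesses regularity. Otherwise $|Q(z)|<c$ by (3), and regularity follows from (ii) and (3).

An honest-only step from $w\in\gamma_r$ has the form $w'=w-\sum_i\beta_i\nabla F_i(w)$, where $\beta_i\ge0$ and $\sum_i\beta_i\|\nabla F_i(w)\|\le h$. If $\|w-w^*\|\le r/2$, then $w'\in\gamma_r$ for small $\alpha$.

Otherwise $\|\nabla F_i(w)\|\ge\lambda_{\min}r/4$ for every $i\in\mathcal H$. Hence $\beta=\sum_i\beta_i=O(\alpha)$, and

$$w'-w^*=e^{-\beta\Sigma}(w-w^*)+O(\beta\varepsilon+\beta^2).$$

The map $w\mapsto w^*+e^{-\beta\Sigma}(w-w^*)$ sends $\gamma$ into itself and contracts distances by $e^{-\beta\lambda_{\min}}$. So $w'$ is within $e^{-\beta\lambda_{\min}}r+O(\beta(\varepsilon+\alpha))\le r$ of $\gamma$. ∎

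**Proof of Theorem 2:** Assumption 2 holds because $\hat\Sigma$ has rank at least two. By Lemmas 1, 2 and 5, one client reaches a compact set $K'\subset U\cap\gamma_{2r}$.

(a) Only finitely many components of $U$ meet $K'$. Consider one of them, and a point $w\in K'$ in it. By (3), $Q(w)\le C\varepsilon<c$. If $Q(w)\le-c$, put $z=w$. Otherwise (ii) holds, and we put $z=w+ru$. Every $Q_i$ decreases along this segment. In both cases, $z$ lies in the same component and $Q(z)\le-\min(c,cr/2)$.

Let $v$ be a unit eigenvector for $\lambda_{\min}(J)<0$, with its sign chosen so that $\langle v,\nabla Q(z)\rangle\le0$. Then $Q(z+sv)\le-c'(1+s)^2$ for all $s\ge0$.

Since $\nabla Q$ is affine, there is $\rho>0$ such that, with $R_s=\rho(1+s)$,

$$Q\le-c'(1+s)^2/2\quad\text{on }B(z+sv,2R_s).$$

The constants $c'$ and $\rho$ do not depend on $\varepsilon$. By (3), these balls lie in $U$ for small $\varepsilon$. On them, both $\|\nabla F_0\|$ and $\|\nabla F\|$ are $O(1+s)$, so the display also gives $\|\nabla F_0\|\ge c''(1+s)$.

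Thus, for small $\alpha$, Lemma 3 applies to all these balls at once, with $O(\alpha^{-2})$ iterations each. Use Theorem 1(b) to reach $B(z,R_0)$. Then apply Lemma 3 at $s_0=0$ and $s_{k+1}=s_k+R_{s_k}/2$. Since $1+s_k=(1+\rho/2)^k$, the growth is exponential.

(b) Since $J\succ0$, we have $\hat\Sigma\succ0$, so $F_0$ is coercive. For small $\varepsilon$, every $Q_i$ is strongly convex. Hence $\mathcal D$ is compact and convex. The set $U$ is convex and nonempty, so it is dense in $\mathcal D$. Theorem 1(a) and (b) give $\liminf_{\alpha\to0} V_\alpha(\phi)\ge\max_{\mathcal D}\phi$.

Outside a fixed ball we have $Q_i\ge c\|w\|^2$, so $\tau$ is bounded away from zero. By Lemma 1, for small $\alpha$ a step from outside the ball cannot increase $F_0$. Steps from inside have bounded length. So all runs stay in one compact set, and Theorem 1(c) gives the matching upper bound. ∎

### C. Proof of Theorem 3

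By rotation and scaling, assume that $\Sigma$ is diagonal with $\lambda_{\min}=1$. Write $X=G\Sigma^{1/2}$, where $G$ is an $N\times d$ standard Gaussian matrix, and let $W=G^\top G/N$. Then $J=\Sigma^{1/2}(\Sigma W+W\Sigma)\Sigma^{1/2}$. So $J$ has the same inertia as the quadratic form $y\mapsto\langle Gy,G\Sigma y\rangle$.

We use Gaussian concentration, the Hanson–Wright inequality and the standard bounds $\sqrt N\pm\sqrt d$ on the expected extreme singular values of $G$ [15]. Put

$$E=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad v_j=\binom{\lambda_j}1,\qquad f_a=\binom1{-a},\qquad f_b=\binom{-1}b.$$

For a two-column matrix $Y$, let $\operatorname{gap}(Y)=\sigma_1(Y)-\sigma_2(Y)$ be the difference of its singular values. This function is 2-Lipschitz in the operator norm. Call $(a,b)$ *balanced* if $S_+/a=S_-/b$.

**Lemma 6.** *The infimum defining $N^*$ can be restricted to balanced pairs. The bounds (1) and the two-level formula hold.*

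*Proof.* Compare $(1+b/a)S_+$ with $(1+a/b)S_-$. As $a$ increases to $1$, the first decreases and the second tends to infinity. As $b$ decreases to $\kappa$, the second decreases and the first tends to infinity. One of these moves balances any pair without increasing $\Phi$.

Cauchy–Schwarz gives $S_+S_-\ge d^2$, so

$$\Phi_\Sigma(a,b)\ge\frac d2+\frac{a+b}{4\sqrt{ab}}\,d. \tag{4}$$

Since $b/a>\kappa$, the lower bound in (1) follows. For the upper bound, take $(a,b)=(1/2,2\kappa)$. Then $S_+/a$ and $S_-/b$ are both at most $2d$.

For a fixed ratio $b/a$ there is at most one balanced pair, because scaling up $(a,b)$ strictly decreases $S_+/S_-$. For the two-level spectrum, the symmetry $\lambda\mapsto\kappa/\lambda$ shows that the pairs with $ab=\kappa$ are balanced. With $s=a+b>\kappa+1$, they give

$$\Phi=\frac{2d+S_++S_-}4=\frac{(\kappa+1)d}{8\kappa}\Big(4\kappa+\frac{(s-2\kappa)^2}{s-\kappa-1}\Big).$$

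The minimum is $(\kappa+1)d/2$. ∎

For $t\in[0,\pi/2]$, let $\Lambda_t=\operatorname{diag}(\cos t,\sin t)$. Let $Y_t(y)=[\cos t\,\Sigma y,\ \sin t\,y]$, the matrix with rows $y_j(\Lambda_tv_j)^\top$.

**Lemma 7.** *For every balanced pair with value $\Phi$, there are weights $\rho_j>0$ such that, for all $t$ and $y$,*

$$\Big(\sum_j\frac{y_j^2}{\rho_j}\Big)\Big(\sum_j\rho_j\|\Lambda_tv_j\|^2\Big)\le\Phi\operatorname{gap}(Y_t(y))^2.$$

*Also, $\operatorname{gap}(Y_t(y))\ge1/(2\kappa)$ for unit $y$.*

*Proof.* Let $\omega=S_+/a=S_-/b$, and put

$$\rho_j=\frac2{\omega(\lambda_j-a)(b-\lambda_j)},\qquad M=E+\sum_j\rho_jv_jv_j^\top.$$

Direct substitution gives $f_a^\top Mf_a=f_b^\top Mf_b=0$ and $f_a^\top Mf_b=a+b+2d/\omega=4\Phi/\omega$. So $M$ is indefinite, and

$$M^{-1}=\frac\omega{4\Phi}(f_af_b^\top+f_bf_a^\top),\qquad v_j^\top M^{-1}v_j=\frac1{\Phi\rho_j}.$$

For $0<t<\pi/2$, let $\ell_+>0>-\ell_-$ be the eigenvalues of $M_t=\Lambda_tM\Lambda_t$. Since $\Lambda_tE\Lambda_t$ has zero trace,

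$$\sum_j\rho_j\|\Lambda_tv_j\|^2=\ell_+-\ell_-.$$

With $Y=Y_t(y)$, we also have

$$\sum_j\frac{y_j^2}{\rho_j}=\Phi\operatorname{tr}(M_t^{-1}Y^\top Y)\le\Phi\Big(\frac{\sigma_1^2}{\ell_+}-\frac{\sigma_2^2}{\ell_-}\Big).$$

By the AM–GM inequality, $(\ell_+-\ell_-)(\sigma_1^2/\ell_+-\sigma_2^2/\ell_-)\le(\sigma_1-\sigma_2)^2$. The endpoints $t=0,\pi/2$ follow by continuity.

For the last claim, let $C=Y^\top Y$ and let $\psi$ be the angle between $y$ and $\Sigma y$. Then $\operatorname{tr}C\ge1$ and $\cos\psi\ge1/\kappa$. Hence

$$\operatorname{gap}(Y)^2=\operatorname{tr}C-2\sqrt{\det C}\ge(1-\sin\psi)\operatorname{tr}C\ge\frac1{2\kappa^2}.\qquad∎$$

We use Gordon's inequality [13] in the following form. Let $(P_{ij})$ and $(P'_{ij})$ be finite centered Gaussian arrays with $\mathbb EP_{ij}P_{lk}\ge\mathbb EP'_{ij}P'_{lk}$, and with equality whenever $i=l$. Then, for any constants $\psi_{ij}$,

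$$\mathbb E\min_i\max_j(P_{ij}+\psi_{ij})\ge\mathbb E\min_i\max_j(P'_{ij}+\psi_{ij}).$$

**Lemma 8.** *Fix $u_1,\dots,u_k\in\mathbb R^2$, and let $Y(y)$ have rows $y_ju_j^\top$. Let $\mathcal Y\subset\mathbb R^k$ be a nonempty compact set on which $Y^\top Y=C$ is constant. For standard Gaussian $\tilde G\in\mathbb R^{N\times k}$, $H\in\mathbb R^{N\times2}$ and $\zeta\in\mathbb R^k$,*

$$\mathbb E\min_{\mathcal Y}\operatorname{gap}(\tilde GY)\ge\mathbb E\operatorname{gap}(HC^{1/2})-\mathbb E\max_{\mathcal Y}\sum_j\zeta_jy_j\|u_j\|.$$

*Proof.* Mirsky's inequality states that $\|M-B\|_*\ge\sum_i|\sigma_i(M)-\sigma_i(B)|$ for the nuclear norm. Equality holds when the singular vectors agree. Therefore

$$\operatorname{gap}(M)=\min_B\max_A\langle A,M-B\rangle,$$

where $B$ ranges over $N\times2$ matrices with equal singular values, and $A$ ranges over those with $A^\top A=I$.

Take all the Gaussians independent, including an extra standard scalar $\zeta_0$. Define

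$$P=\langle A,\tilde GY\rangle+\zeta_0\sqrt{\operatorname{tr}C},\qquad P'=\langle A,HC^{1/2}\rangle+\sum_j\zeta_jy_j\|u_j\|.$$

Between the indices $(y,A)$ and $(y',A')$, the covariance of $P$ minus that of $P'$ is

$$\operatorname{tr}\big[(I-A^\top A')(C-Y'^\top Y)\big].$$

The key point is that $Y'^\top Y=\sum_jy_jy_j'u_ju_j^\top$ is *symmetric*. The difference therefore equals

$$\tfrac14\operatorname{tr}\big[(A-A')^\top(A-A')\,(Y-Y')^\top(Y-Y')\big]\ge0,$$

and it vanishes when $y=y'$. Apply Gordon's inequality with $i=(y,B)$, $j=A$ and $\psi=-\langle A,B\rangle$. Pass from finite to countable dense index sets by monotone convergence, first in $j$ and then in $i$. ∎

**Proof of Theorem 3, above the threshold:** Choose a balanced pair with $\Phi\le(1+\delta/2)N^*$. We show that, with probability tending to one,

$$\operatorname{gap}(GY_t(y))>0\quad\text{for all unit }y\text{ and all }t. \tag{5}$$

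Fix a small $\eta>0$. Below, $O(\cdot)$ hides constants depending only on $\kappa$. Round $t$ to an $\eta$-grid. Append to $Y_t(y)$ the three rows

$$y_{d+1}(1,0),\qquad y_{d+2}(0,1),\qquad y_{d+3}(1,1),\qquad |y_{d+i}|\le\eta,$$

and call the result $\tilde Y$. The outer products of $(1,0)$, $(0,1)$ and $(1,1)$ form a basis of the symmetric $2\times2$ matrices. We can therefore choose the new entries so that the coordinates of $C=\tilde Y^\top\tilde Y$ in this basis are multiples of $\eta^2$. This leaves a number of classes $(t,C)$ that is bounded independently of $d$. Extend $G$ by three Gaussian columns to $\tilde G$.

Fix a nonempty class, and let $g=\operatorname{gap}(C^{1/2})$. Its members satisfy $\operatorname{gap}(Y_t(y))=g+O(\eta)$, so $g\ge1/(3\kappa)$ for small $\eta$. Cauchy–Schwarz, Jensen's inequality and Lemma 7 give

$$\mathbb E\max\sum_j\zeta_jy_j\|u_j\|\le\sqrt\Phi\,(g+O(\eta))+O(\eta).$$

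Both singular values of $H$ are within $O(1)$ of $\sqrt N$ in expectation. Hence $\mathbb E\operatorname{gap}(HC^{1/2})\ge\sqrt Ng-O(1)$.

By Lemma 8, $\mathbb E\min\operatorname{gap}(\tilde G\tilde Y)\ge2c\sqrt N$ for small $\eta$ and large $d$, where $c>0$ depends only on $\kappa$ and $\delta$. The minimum is an $O(1)$-Lipschitz function of $\tilde G$. So, with probability tending to one, it exceeds $c\sqrt N$ in every class, and also $\|\tilde G\|\le3\sqrt N$. Undoing the rounding and padding costs $O(\eta\sqrt N)$, which proves (5) for small $\eta$.

Now suppose that $\langle Gy,G\Sigma y\rangle=0$ for a unit $y$. Choose $t$ with $\cos t\,\|G\Sigma y\|=\sin t\,\|Gy\|$. Then $GY_t(y)$ has orthogonal columns of equal length, contradicting (5). So the form has no zero on the sphere, which is connected. It is nonnegative at an eigenvector of $\Sigma$, so it is positive everywhere. ∎

**Proof of Theorem 3, below the threshold:** Let $\chi=(\sqrt\kappa+1)^2/(4\sqrt\kappa)>1$. We split into three ranges of $N$.

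*Case 1: $N\ge\sqrt\chi\,d$.* We show that $J\succeq0$ would produce a pair $(a,b)$ with $\Phi_\Sigma(a,b)<N^*$. By (1), $N\le(\kappa+1)d$.

Put $\epsilon=\delta/(40(\kappa+1)^2)$ and $\Sigma'=\Sigma+\epsilon I$. In this case, $\lambda_j$, $v_j$ and $S_\pm$ refer to $\Sigma'$, and constants may depend on $\kappa$ and $\delta$. With probability tending to one, $cI\preceq W\preceq CI$. If also $J\succeq0$, then

$$M:=\Sigma'W+W\Sigma'\succeq2\epsilon W\succeq c'I.$$

We work on this event.

Let $\mathbf E=E\otimes I_N$. Let $Z$ have columns $z_j=v_j\otimes G_j/\sqrt N$, where $G_j$ is column $j$ of $G$. Then $M=Z^\top\mathbf EZ$. Define

$$T=\mathbf E-\mathbf EZM^{-1}Z^\top\mathbf E,\qquad \rho_j=(M^{-1})_{jj}\in[c,C].$$

Define $T_j$ in the same way with column $j$ deleted. The Schur complement formulas give

$$\rho_j^{-1}=z_j^\top T_jz_j,\qquad T=T_j-\rho_jT_jz_jz_j^\top T_j,\qquad I-T\mathbf E=\sum_j\rho_jT_jz_jz_j^\top. \tag{6}$$

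The last identity holds because column $j$ of $\mathbf EZM^{-1}$ is $\rho_jT_jz_j$.

The bounds on $W$ and $M$ pass to their principal submatrices. So our event is contained in an event, independent of $G_j$, on which $\|T_j\|\le C$. Apply the Hanson–Wright inequality conditionally and take a union bound. Outside an event of probability $o(1)$,

$$|G_j^\top BG_j-\operatorname{tr}B|\le N^{2/3}$$

for every $j$ and each of the four $N\times N$ blocks $B$ of $T_j$.

Let $\bar T$ be the $2\times2$ matrix of block traces of $T$, divided by $N$. By the second identity in (6), $\bar T_j=\bar T+O(1/N)$. The first identity, and the block traces of the third, now give

$$\rho_j^{-1}=v_j^\top\bar Tv_j+o(1),\qquad \bar T\Big(E+\frac1N\sum_j\rho_jv_jv_j^\top\Big)=I+o(1), \tag{7}$$

uniformly in $j$.

The diagonal entries of $\bar T$ are $-\operatorname{tr}(M^{-1}W)/N$ and $-\operatorname{tr}(M^{-1}\Sigma'W\Sigma')/N$. Both are at most $-c$. So the polynomial $(\lambda,1)\bar T(\lambda,1)^\top$ has bounded coefficients, and its leading and constant coefficients are at most $-c$. By (7), it is at least $c$ at every $\lambda_j$. It therefore equals $q(\lambda-a)(b-\lambda)$, where $q$, $a$, $\lambda_j-a$ and $b-\lambda_j$ all lie in some interval $[c,C]$.

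Equivalently, $\bar T=\frac q2(f_af_b^\top+f_bf_a^\top)$. Its inverse is bounded, and

$$f_a^\top\bar T^{-1}f_a=f_b^\top\bar T^{-1}f_b=0,\qquad f_a^\top\bar T^{-1}f_b=2/q.$$

Substituting (7) into these three equations gives

$$\frac{S_+}{Nq}=2a+o(1),\qquad \frac{S_-}{Nq}=2b+o(1),\qquad a+b+\frac d{Nq}=\frac2q+o(1).$$

Hence $\Phi_{\Sigma'}(a,b)=\frac d2+\frac{(a+b)Nq}2+o(N)=(1+o(1))N$.

By (4), $b\ge1$ and $N\le(\kappa+1)d$, we get $a\ge1/(17(\kappa+1)^2)$ for large $d$. So $\epsilon/a<\delta/2$. Shifting the eigenvalues, $a$ and $b$ down by $\epsilon$ leaves $S_\pm$ unchanged. Therefore

$$N^*(\Sigma)\le\Phi_\Sigma(a-\epsilon,b-\epsilon)\le\frac a{a-\epsilon}\Phi_{\Sigma'}(a,b)\le\frac{(1+o(1))N}{1-\delta/2}.$$

This contradicts $N\le(1-\delta)N^*(\Sigma)$. So $\Pr(J\succeq0)\to0$.

*Case 2: $d\le N<\sqrt\chi\,d$.* Keep $d'=\lfloor N/\sqrt\chi\rfloor$ coordinates, including one with eigenvalue $1$ and one with eigenvalue $\kappa$. By (1), the restricted covariance has threshold at least $\chi d'=(\sqrt\chi-o(1))N$. Case 1 applies to it, with a suitable $\delta$. So, with probability tending to one, a principal submatrix of $\Sigma W+W\Sigma$ has a negative eigenvalue.

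*Case 3: $N<d$.* Almost surely, the first row $g$ of $G$ is not an eigenvector of $\Sigma$. Modulo $g$, the vector $\Sigma g$ is then nonzero, and it almost surely lies outside the span of the other $N-1<d-1$ rows. So the row space of $G$ is not $\Sigma$-invariant, and neither is $\ker G$. Take $y$ with $Gy=0$ and $G\Sigma y\ne0$. Then

$$y^\top(\Sigma W+W\Sigma)y=0,\qquad (\Sigma W+W\Sigma)y=W\Sigma y\ne0,$$

which is impossible for a positive semidefinite matrix. ∎

### D. Proof of Proposition 1

Choose a uniformly random orthonormal basis $b_1,\dots,b_d$. Almost surely, no $b_j$ is orthogonal to $\nabla F_0(w^0)$ or lies in the span of the honest gradients at $w^0$. For each ordered pair $u,u'\in\{\pm b_1,\dots,\pm b_d\}$, including $u=u'$, send $u,u',u,u'$. Run this schedule of $16d^2$ iterations twice.

For small $\alpha$, the model stays near $w^0$. Each nonzero global update is then a combination of known, linearly independent unit vectors, with coefficients summing to $\|\nabla F_0\|$. Every point visited in the first pass is eventually left by a nonzero update. So the attacker learns the quadratic polynomial $\|\nabla F_0\|^2$ at all these points. We show that these values determine it.

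Let $p(u)$ be the aggregated direction at $w^0$ when the attacker sends $u$. No relevant cosine is zero at $w^0$, so this direction depends continuously on the model there. As $\alpha\to0$, the rescaled points $(w^t-w^0)/(\alpha\|\nabla F_0(w^0)\|)$ therefore converge to the walk with steps $p(u)$. These steps span $\mathbb R^d$, since $b_j$ lies in the span of $p(b_j)$ and $p(-b_j)$.

Suppose a quadratic with Hessian $A$ vanishes on the first pass of this walk. The block for $(u,u')$ contains three collinear points with spacing $p(u)+p(u')$. Hence

$$(p(u)+p(u'))^\top A\,(p(u)+p(u'))=0\quad\text{for all }u,u'.$$

Polarization gives $A=0$. The remaining affine function vanishes too, because the steps span. So evaluation at these points is injective on quadratics. Injectivity is an open condition, so it persists for small $\alpha$.

Finally, write $\nabla F_0(w)=\hat\Sigma w-r$, with $\hat\Sigma\succeq0$ and $r\in\operatorname{range}\hat\Sigma$. The polynomial $\|\nabla F_0\|^2$ determines $\hat\Sigma^2$ and $\hat\Sigma r$, and hence $\hat\Sigma$ and $r$. ∎
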